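# Menu Size and Rate Resolution in V2G Contracts: Tight Regret for Learning to Follow Service Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator of electric vehicles (EVs) that knows the distribution of their preferences can serve each request of the grid optimally by posting one unit price. When the distribution must be learned, a contract with several items reveals more than a price does. We determine how much this is worth. Suppose that a contract has at most $k$ items, whose charging rates differ by at least a fraction $\eta$ of the maximum rate. The loss in a time slot is the squared error of the expected energy rate plus the revenue forgone at that rate. We consider a fixed fleet, regular distributions whose density on the positive types is bounded above and below, and arbitrary feasible charging requests fixed in advance. We prove that the minimax regret over $T$ slots has order $T^{1/5}$ for $k=1$, and order
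$$\min\Big\{T^{1/5},\ (\eta T)^{1/4}+\ln T+\frac{\ln^3T}{k}\Big\}$$
for $k\ge2$. The upper and lower bounds match up to constants independent of $T$, $k$ and $\eta$. Hence no menu improves the order of regret of a posted price unless $\eta$ is of smaller order than $T^{-1/5}$. With unrestricted rates, two items give regret $\Theta(\ln^3T)$, and $\Theta(\ln^2T)$ items are necessary and sufficient for logarithmic regret.

## I. INTRODUCTION

In a vehicle-to-grid (V2G) network, an aggregator sells ancillary services by inducing self-interested EVs to draw a requested amount of power. Gao, Chen, Wang and Liu [1] cast this task as contract design. They showed that, for regular preference distributions, the optimal contract amounts to a single posted price. For an unknown distribution they kept this form and learned the price from a fixed grid. Their regret against the best grid price is logarithmic in time, with a coefficient that depends on the size of the grid and on the smallest gap between its prices' losses.

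The reduction from contracts to prices preserves revenue, but it discards information. A price splits the EVs into two groups, whereas a contract with $k$ items splits them into $k+1$. Dai, Lin and Slivkins [2] recently showed that, in monopoly pricing, a second menu option is as useful as seeing the buyer's value, up to logarithmic factors.

Two features of ancillary services complicate this picture. First, the request changes in every slot. The aggregator needs a whole curve of prices, and the grid decides which part of that curve is in use. Second, chargers set their rates in steps. An item added for the sake of learning then moves a definite amount of energy at the wrong price. We therefore ask: *how do the length of the contract and the resolution of its rates determine the cost of learning to follow the grid?*

We answer this question up to constant factors, in the setting summarized in the abstract and specified in Section III. The resolution $\eta$ governs the polynomial part of the regret, through the term $(\eta T)^{1/4}$. The number of items, once it is at least two, affects only the polylogarithmic part.

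Our policy keeps almost all of the contract's weight at the price suited to the current request. It places the remainder at a price used earlier for a nearby request. This measures differences of demand, which have small variance. The differences are summed along a forest of intervals of requests, and the width of its roots is tuned to $\eta$. For the main lower bound, we construct distributions for which any information beyond that of a posted price must be paid for in lost revenue.

Section II reviews related work, and Section III gives the model and the main theorem. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. RELATED WORK

Several works learn prices in order to follow a moving target. Jia, Tong and Zhao [3] and Li, Wang and Zhang [4] estimate linear response models. Brégère *et al.* [5] treat target tracking as a contextual bandit problem. Jalota, Sun and Azizan [6] obtain $O(\sqrt T)$ regret for equilibrium pricing under time-varying demand. These works do not study the information carried by a choice among contract items.

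Learning from menus was studied by Tekin and Liu [7] and, against a strategic buyer, by Zuo [8]. The closest work is [2]. It observes that two options implement an interval query, that an exploratory option can be given a tiny weight, and that interval queries arranged in a dyadic tree estimate a distribution function with $O(\epsilon^{-2}\log^4(1/\epsilon))$ samples. We use all three ideas. In [2], however, the benchmark is a single monopoly price, allocations may be arbitrarily close, and menu sizes are compared up to logarithmic factors. Here the request dictates one end of each two-item query, the allocations are separated, and the logarithmic factors are determined.

For posted prices, Paes Leme *et al.* [9] showed that a regular distribution has description length $\tilde\Theta(\epsilon^{-1/2})$ and is learned with $\tilde\Theta(\epsilon^{-5/2})$ pricing queries. Our rate $T^{1/5}$ is the online counterpart of that result and serves as the baseline. Our polylogarithmic lower bound uses a sine family, the van Trees inequality and a weighted Cauchy–Schwarz step, as Liu, Chang and Hu [10] do under local privacy. Their privacy budget is replaced here by a budget on thresholds. The separation of data into independent stages follows Auer [11], and our price update is a stochastic approximation step [12].

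## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. V2G System Model

We use the model of [1] for charging requests and normalize the maximum rate to $1$. There are $N$ EVs. In slot $t$, EV $n$ has a private type $\theta_{n,t}\in[-1,1]$ and obtains utility $\theta_{n,t}r-p$ from charging at rate $r$ for a payment $p$. Types are independent and identically distributed across EVs and slots. Write $S(x)=\Pr(\theta\ge x)$.

**Definition 1** (Admissible Distributions). *Fix $B\ge3$. A distribution belongs to $\mathcal F_B$ if it has a density $f$ on $[0,1]$ with $1/B\le f\le B$, and it is regular [13] there, i.e., $\varphi(x)=x-S(x)/f(x)$ is non-decreasing on $[0,1]$.*

In slot $t$ the grid requests the total rate $Nq_t$. As in [1], EVs with negative types stay idle, so we assume the feasibility condition $q_t\in[0,S(0)]$. The requests are otherwise arbitrary. They are fixed in advance and revealed one at a time.

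Let $P(q)=S^{-1}(q)$ for $q\le S(0)$, and let $P(q)=0$ for larger $q$. The revenue curve is $V(q)=qP(q)$ on $[0,S(0)]$. Since $V'(q)=\varphi(P(q))$ almost everywhere, $V$ is concave with slopes in $[-B,1]$. By [1, Theorem 1], posting $P(q)$ is the optimal contract for the request $q$, and it earns $V(q)$ per EV.

### B. Contract-Theoretic Formulation

By [1, Section IV], an incentive compatible contract has a non-decreasing rate, and the rate determines the revenue-maximizing payments. With finitely many rates, this gives the following form.

**Definition 2** ($(k,\eta)$-Contract). *A $(k,\eta)$-contract has thresholds $0\le x_1<\dots<x_m\le1$, where $m\le k$, and positive weights $w_i\ge\eta$ with $\sum_iw_i\le1$. Its rate and payment are*
$$r(\theta)=\sum_{i=1}^mw_i\mathbf 1(\theta\ge x_i),\qquad p(\theta)=\sum_{i=1}^mw_ix_i\mathbf 1(\theta\ge x_i).$$

Thus there are at most $k$ items besides staying idle, and distinct rates differ by at least $\eta$. The case $\eta=0$ leaves the rates unrestricted. A posted price is the case $m=w_1=1$. When a construction below lists a threshold twice, its weights are added.

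The aggregator sees the item chosen by each EV, and hence every indicator $\mathbf 1(\theta_{n,t}\ge x_i)$. The expected rate and payment per EV are
$$Q=\sum_iw_iS(x_i),\qquad W=\sum_iw_iV(S(x_i)).$$
The design problem of [1] asks for $Q=q$ and for the largest revenue at that rate. We charge a contract for failing in either respect:
$$\ell=(Q-q)^2+\big[V(Q)-W\big].\tag{1}$$
The bracket is non-negative by concavity and is zero for every posted price. The optimal contract has $\ell=0$.

**Definition 3** (Minimax Regret). *A policy knows $T$ and $B$. In each slot it selects a $(k,\eta)$-contract from the current request and the past observations, possibly at random. We define*
$$R^*(T,k,\eta)=\inf_{\text{policies}}\ \sup_{\mathcal F_B,\ (q_t)}\ \mathbb E\sum_{t=1}^T\ell_t .$$

Throughout, $L=\ln T$. The symbols $c$ and $C$ denote positive constants that depend only on $N$ and $B$, and $T$ is assumed to exceed such a constant.

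**Theorem 1.** *For all $k\ge1$ and $\eta\in[0,1]$, we have $c\Psi\le R^*(T,k,\eta)\le C\Psi$, where*
$$\Psi=\begin{cases}T^{1/5},&k=1,\\ \min\big\{T^{1/5},\ (\eta T)^{1/4}+L+L^3/k\big\},&k\ge2.\end{cases}$$

The upper bound is given by Proposition 1 and Theorems 2 and 3. The lower bound is given by Theorems 4 and 5. Comparing the terms of $\Psi$ yields the following.

**Corollary 1.** *Up to constant factors in the regret:*

1. *Posted prices are as good as menus of any length if and only if $\eta=\Omega(T^{-1/5})$.*
2. *Two items are as good as menus of any length if and only if $\eta=\Omega(L^{12}/T)$.*
3. *For $\eta=0$, the regret is $\Theta(L)$ if and only if $k=\Omega(L^2)$.*

The upper bounds also apply to the mean square residue, which is the learning criterion of [1]. Let $N\ge2$ and $q'=(Nq-\frac12)/(N-1)$. Since $r\in[0,1]$, the mean square difference between the total rate and $Nq$ is at most
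$$N^2(Q-q)^2+NQ(1-Q)=N(N-1)(Q-q')^2+\text{a function of }N\text{ and }q,$$
with equality for posted prices. If every $q_t'$ is feasible, running our policies on $(q_t')$ gives regret at most $C\Psi$ in that criterion, against the best posted price for each request.

## IV. LEARNING THE OPTIMAL CONTRACT WITHOUT PRIORS

Our policies use the choice of only one EV per slot, whose type we denote by $\theta_t$. We begin with the baseline.

**Proposition 1.** *There is a policy that uses only posted prices and has regret at most $CT^{1/5}$.*

*Proof:* See Appendix A. ■

Proposition 1 gives the upper bound in Theorem 1 when $k=1$ or $\eta\ge T^{-1/5}$. Raising $\eta$ to $1/T$ only restricts the policy, and it increases $(\eta T)^{1/4}$ by at most $1$. For the rest of this section we therefore assume
$$1/T\le\eta\le T^{-1/5}.$$

### A. Contracts with Two Items

The policy improves a table of prices in stages. Stage $g=0,1,\dots$ works at accuracy
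$$\epsilon_g=\Big(1-\frac1{2B^2}\Big)^g .$$
Let $G$ be the first $g$ with $\epsilon_g^2\le(\eta T)^{1/4}/T$. Then $G\le CL$, and $\epsilon_g^2>1/T$ for $g<G$.

A *cell* of depth $j$ is one of the $2^j$ dyadic intervals that partition the request range $[0,1]$. We write $J^-$ for the parent of a cell $J$. The *roots* and *leaves* of stage $g$ are the cells of depths
$$a_g=\max\Big\{0,\Big\lfloor\tfrac13\log_2(\eta/\epsilon_g^2)\Big\rfloor\Big\}\quad\text{and}\quad d_g=\big\lceil\log_2(1/\epsilon_g)\big\rceil ,$$
respectively. We drop the index $g$ when the stage is clear. Note that $a\le d\le CL$ and $\epsilon/2<2^{-d}\le\epsilon$. The table $\pi_g$ assigns a price to each leaf, and $\pi_g(q)$ is the price of the leaf containing $q$. Its entries are filled in as the requests allow.

For each $g<G$ and each cell $J$ of depth $j\in[a,d]$ there is a *task* $(g,J)$. It is finished once it has received $n_j$ slots, where
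$$n_a=\lceil\epsilon^{-2}\rceil,\qquad n_j=\lceil\lambda_j2^{-j}\epsilon^{-2}\rceil,\qquad \lambda_j=\min\{(j-a)^2,d\}\qquad(a<j\le d).$$
Since $2^{-j}\epsilon^{-2}\ge1/2$, we have
$$n_j\le3\lambda_j2^{-j}\epsilon^{-2}\ \ (j>a),\qquad\sum_{j>a}\frac1{\lambda_j}\le3,\qquad\sum_{j>a}\lambda_j\le d^2.\tag{2}$$

---

**Algorithm 1: Learning with Two Items**

Set $\pi_0\equiv0$. In each slot $t$:

1. Among the unfinished tasks $(g,J)$ with $q_t\in J$, select the smallest $g$ and then the largest $J$. If there is none, post $\pi_G(q_t)$ and end the slot.
2. Set the *main price* $p_t=\pi_g(q_t)$ and append it to the list $A_{g,J}$.
3. If $J$ is a root, post $p_t$ and record $Y_t=\mathbf 1(\theta_t\ge p_t)$.
4. Otherwise, draw a *probe* $z_t$ uniformly from the list $A_{g,J^-}$. Offer the contract with weight $1-\eta$ at $p_t$ and weight $\eta$ at $z_t$. Record $Y_t=\mathbf 1(\theta_t\ge p_t)-\mathbf 1(\theta_t\ge z_t)$.
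5. If the task is now finished, let $D_{g,J}$ be the mean of its records. If moreover $J$ is a leaf $I$, let $\hat S_I$ be the sum of $D_{g,J'}$ over the cells $J'\supseteq I$ of depth at least $a$. For each leaf $I'\subseteq I$ of stage $g+1$, with left endpoint $q_{I'}$, set
$$\pi_{g+1}(I')=\operatorname{clip}_{[0,1]}\Big(\pi_g(I)+\frac{\hat S_I-q_{I'}}B\Big).\tag{3}$$

---

The order in Step 1 ensures that every quantity is available when it is needed. Different parts of the request range may be in different stages at the same time. The assignment of slots to tasks depends only on the requests, so it is deterministic.

The next lemma shows that the tables attain their intended accuracy, without any logarithmic loss.

**Lemma 1.** *Let $\kappa=100B^3$. If $g\le G$ and the entry $\pi_g(q)$ is computed at some time, then*
$$\mathbb E\big(\pi_g(q)-P(q)\big)^2\le\kappa^2\epsilon_g^2 .$$

*Proof:* See Appendix B. ■

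We next bound the cost of the probes. A probe may be expensive where $V$ has a kink, but the total curvature of $V$ is bounded.

**Lemma 2.** *The expected loss of all slots assigned to stage $g$ is at most*
$$C\big(\epsilon^2T_g+\eta4^{-a}\epsilon^{-2}+\eta d^3\big),$$
*where $T_g$ is the number of these slots.*

*Proof:* See Appendix C. ■

**Theorem 2.** *Algorithm 1 uses $(2,\eta)$-contracts and has regret at most $C\big((\eta T)^{1/4}+L^3\big)$.*

*Proof:* By (2),
$$T_g\le\sum_{j=a}^d2^jn_j\le C\epsilon^{-2}(2^a+d^2).$$
The choice of $a$ gives
$$2^a\le1+(\eta/\epsilon^2)^{1/3},\qquad\eta4^{-a}\epsilon^{-2}\le4(\eta/\epsilon^2)^{1/3}.$$
By Lemma 2, stage $g$ therefore costs at most
$$C\big((\eta/\epsilon_g^2)^{1/3}+L^2+\eta L^3\big).$$
The first term grows geometrically in $g$, and $\eta/\epsilon_g^2<(\eta T)^{3/4}$ for $g<G$. Hence
$$\sum_{g<G}(\eta/\epsilon_g^2)^{1/3}\le C(\eta T)^{1/4}.\tag{4}$$
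Since $G\le CL$ and $\eta L^4\le C$, the stages cost at most $C((\eta T)^{1/4}+L^3)$ in total. By Lemma 1, the slots that post $\pi_G$ cost at most $CT\epsilon_G^2\le C(\eta T)^{1/4}$. ■

### B. Contracts with More Items

Additional items allow several cells to be measured in one slot. The probes must still stay near the main price in the last stages, so that their total cost remains small.

**Theorem 3.** *For $k\ge3$, there is a policy that uses $(k,\eta)$-contracts and has regret at most $C\big((\eta T)^{1/4}+L+L^3/k\big)$.*

*Proof:* If $\eta T>L^{12}$, Theorem 2 suffices. A policy may always use fewer items, so we assume $\eta T\le L^{12}$ and $k\le L^2$. Then
$$k\eta\le L^{14}/T\le1/2 .$$
Put $k'=\lfloor(k-1)/2\rfloor\ge k/4$.

Call stage $g<G$ *early* if $\epsilon_g^2\ge L^{16}/T$, and *late* otherwise. There are at most $C\ln L$ late stages. Set $b_g=0$ in early stages and $b_g=\lceil14\log_2L\rceil$ in late stages. In an early stage $a_g=0$. In a late stage $2^{a_g}\le L^3$ and $d_g\ge\frac12\log_2(T/L^{16})$. Thus $a_g\le b_g\le d_g$ in both cases, and $b_g$ is non-decreasing in $g$.

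*The policy.* Keep the tasks of depth at most $b=b_g$. For each cell $U$ of depth $b$, replace all deeper tasks inside $U$ by one task, the *sweep* of $U$. The sweep follows $(g,U)$ in the order of Step 1 and is served by any request in $U$. When it ends, update (3) is applied to every leaf in $U$. (If $b=d$, the sweep is empty and this happens when $(g,U)$ ends.) Since $b_{g-1}\le b_g$, the table $\pi_g$ is known on all of $U$ when the sweep starts.

For each cell $J\subsetneq U$ of depth $j\le d$, let $A_{g,J}$ consist of the single price that $\pi_g$ assigns to the left endpoint of $J$. For each depth $j\in(b,d]$, divide these cells into $\lceil2^{j-b}/k'\rceil$ groups of size at most $k'$, and give each group $n_j$ slots. In such a slot, do the following for each $J$ in the group:

- Place one probe at $z\in A_{g,J}$, and one at a uniform draw $z'$ from $A_{g,J^-}$. Each has weight $\eta$.
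- Record $\mathbf 1(\theta_t\ge z)-\mathbf 1(\theta_t\ge z')$ for $J$.

The remaining weight, which is at least $1/2$, goes to the main price $\pi_g(q_t)$. This is a $(k,\eta)$-contract. As before, $D_{g,J}$ is the mean of the records for $J$.

The assignment of slots is still deterministic, and the ancestors of any one leaf use disjoint sets of slots. The proof of Lemma 1 in Appendix B covers this policy as well.

*Cost of the main prices.* By (2), the number of slots in stage $g$ satisfies
$$T_g\le\sum_{j=a}^b2^jn_j+\sum_{j=b+1}^dn_j\Big(2^b+\frac{2^j}{k'}\Big)\le C\epsilon^{-2}\Big(2^a+b^3+\frac{L^2}k\Big).$$
Here we used $\lambda_j\le j^2$ and $\sum_{j>b}j^22^{b-j}\le C(b+1)^2$. Together with (4), this gives
$$\sum_{g<G}\epsilon_g^2T_g\le C\big((\eta T)^{1/4}+L+(\ln L)^4+L^3/k\big).\tag{5}$$

*Cost of the probes.* The bound of Lemma 2 still holds for the tasks that were kept. In a sweep slot, let $u$ be the value of $S$ at the main price, and let $v_i$ be its values at the probes. Put $\Lambda=\eta\sum_i|v_i-u|\le1$. Then $|Q-u|\le\Lambda$ and $|W-V(u)|\le B\Lambda$, so
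$$\ell\le2(u-q_t)^2+(2+2B)\Lambda .$$
The first term has expectation at most $C\epsilon^2$ and is accounted for by (5). All prices in the slot are table entries for points of $U$. Lemma 1 therefore gives $\mathbb E\Lambda\le Ck\eta2^{-b}$.

The late stages contribute at most $CTk\eta L^{-14}\le C$ through $\Lambda$. The early stages contain at most
$$CL^2\sum_{g\text{ early}}\epsilon_g^{-2}\le CTL^{-14}$$
slots, so they also contribute at most $C$. Adding (5), the probe costs of the kept tasks, and the cost $CT\epsilon_G^2$ of the remaining slots proves the theorem. ■

## V. LOWER BOUNDS ON THE REGRET

### A. A Family of Hard Distributions

Let the negative types be uniform with total mass $1/2$, and let
$$S(x)=\frac{1-x}2+\gamma(x),\qquad x\in[0,1].\tag{6}$$
Here $\gamma\in C^2$, $\gamma(0)=\gamma(1)=0$, and $|\gamma'|,|\gamma''|\le1/20$. Then $0.45\le f\le0.55$ and $\varphi'=2+Sf'/f^2\ge1$. Hence the distribution is in $\mathcal F_B$, and $V''\le-1$.

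For these distributions, every threshold must pay for its distance from the optimal price. Given a contract, add the dummy threshold $x_0=1$ with weight $w_0=1-\sum_{i\ge1}w_i$. Let $\bar x=\sum_{i\ge0}w_ix_i$.

**Proposition 2.** *Under (6), every contract and every feasible request satisfy*
$$\ell\ge\frac1{10}\sum_{i\ge0}w_i\big(x_i-P(q)\big)^2\ge\frac1{10}\big(\bar x-P(q)\big)^2 .$$

*Proof:* Since $V''\le-1$, we have $V(Q)-W\ge\frac12\sum_{i\ge0}w_i(S(x_i)-Q)^2$. Adding $(Q-q)^2$ gives
$$\ell\ge\frac12\sum_{i\ge0}w_i\big(S(x_i)-q\big)^2 .$$
The claim follows from $f\ge0.45$ and Jensen's inequality. ■

Both lower bounds take $\gamma=\sum_{i=1}^M\xi_i\psi_i$ for suitable functions $\psi_i$. The coefficients $\xi_i$ are independent, with density $\alpha^{-1}\cos^2(\pi\xi/2\alpha)$ on $[-\alpha,\alpha]$. The requests are $q_t=(1-y_t)/2$, where the $y_t\in[0,1]$ are i.i.d. and independent of $\xi$. They are always feasible, and (6) gives
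$$P(q_t)=y_t+2\gamma(P(q_t)).\tag{7}$$

Fix a policy, and let $\bar R$ be its regret averaged over $\xi$ and the requests. It suffices to bound $\bar R$ from below. Let $\bar x_t(y)$ be the value of $\bar x$ that the policy would use in slot $t$ if $y_t=y$. This function is determined by the past and the policy's random seed.

A contract divides the types into the *first interval* $[-1,x_1)$, the *inner intervals* $[x_l,x_{l+1})$, and the *last interval* $[x_m,1]$. With $x_{m+1}=1$, one EV's choice has Fisher information about $\xi_i$ equal to
$$\iota_i=\frac{\psi_i(x_1)^2}{1-S(x_1)}+\sum_{l=1}^m\frac{\big(\psi_i(x_l)-\psi_i(x_{l+1})\big)^2}{S(x_l)-S(x_{l+1})},\tag{8}$$
where a term $0/0$ is omitted. The first denominator is at least $1/2$. Each other denominator is at least $0.45$ times the length of its interval.

Given the requests and the seed, the history takes finitely many values, and its likelihood is a positive polynomial in $\xi$. Its score is a sum of martingale differences. The average Fisher information in the first $t$ slots is therefore
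$$\mathcal I_i(t)=N\sum_{s\le t}\mathbb E\,\iota_{i,s}.$$
The prior of $\xi_i$ has Fisher information $\pi^2/\alpha^2$. We apply the van Trees inequality [14] conditionally on the other coefficients, and then average by Jensen's inequality. For any estimator $\hat\xi_i$ based on the first $t$ slots, this gives
$$\mathbb E(\hat\xi_i-\xi_i)^2\ge\frac1{\mathcal I_i(t)+\pi^2/\alpha^2}.\tag{9}$$

### B. The Cost of Coarse Rates

**Theorem 4.** *For every $k$ and every $\eta\ge1/T$,*
$$R^*(T,k,\eta)\ge c\min\{T^{1/5},(\eta T)^{1/4}\}.$$
*Moreover, $R^*(T,1,\eta)\ge cT^{1/5}$ for every $\eta$.*

*Proof:* Let $M=\lceil\min\{T^{1/5},(\eta T)^{1/4}\}\rceil$ and $h=1/(2M)$. Let $\zeta_i=(i-\frac12)h$ for $1\le i\le M$. Fix a $C^2$ function $\psi$ with values in $[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put
$$\psi_i(x)=\psi\big((x-\zeta_i)/h\big).$$
These functions vanish outside disjoint subintervals of $[0,\frac12]$. Take $\alpha=c_0h^2$, with $c_0$ so small that the conditions on $\gamma$ hold and $2\alpha\le h/8$. Let $y_t$ be uniform on $\{\zeta_1,\dots,\zeta_M\}$.

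If $y_t=\zeta_i$, then $P(q_t)=\zeta_i+2\xi_i$, because this point lies where $\psi_i=1$ and so solves (7). Consider the estimators $\hat\xi_i=(\bar x_t(\zeta_i)-\zeta_i)/2$. Proposition 2, (9) and convexity give
$$\mathbb E\ell_t\ge\frac cM\sum_i\mathbb E(\hat\xi_i-\xi_i)^2\ge\frac c{M^{-1}\sum_i\mathcal I_i(T)+M^4}.\tag{10}$$

We now bound the information by the regret itself. Call a threshold in slot $s$ *far* if its distance from $y_s$ exceeds $h/4$, and let $e_s$ be the number of far thresholds. Each of them has weight at least $\eta$ and is at least $h/8$ away from $P(q_s)$. Proposition 2 gives
$$\ell_s\ge c\,\eta h^2e_s .$$

Next, sum (8) over $i$ and consider the intervals one at a time.

- The first interval contributes at most $2$.
- The last interval contributes only if $x_m\le1/2$, and then at most $5$.
- An inner interval with no far endpoint contributes nothing, since every $\psi_i$ is constant on it.
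- There are at most $2e_s$ other inner intervals. At most two of the $\psi_i$ are nonzero at the endpoints of such an interval. If its length is $\delta$, it contributes at most $C\min\{1,\delta^2/h^2\}/\delta\le C/h$.

Consequently,
$$\sum_i\iota_{i,s}\le C\Big(1+\frac{e_s}h\Big)\le C\Big(1+\frac{\ell_s}{\eta h^3}\Big).$$
Substituting this in (10) and summing over $t$, we obtain
$$\bar R\ge\frac{cT}{T/M+\bar RM^2/\eta+M^4}.\tag{11}$$
Considering which term of the denominator is largest gives
$$\bar R\ge c\min\Big\{M,\frac{\sqrt{\eta T}}M,\frac T{M^4}\Big\}\ge cM,$$
with a smaller $c$ in the last step.

If $k=1$, there are no inner intervals, and the middle term of the denominator in (11) is absent. Taking $M=\lceil T^{1/5}\rceil$ proves the second claim. ■

### C. The Cost of Short Contracts

**Theorem 5.** *For every $k$ and $\eta$, we have $R^*(T,k,\eta)\ge c\,(L+L^3/k)$.*

*Proof:* Take $\psi_i(x)=\sin(i\pi x)$, $M=\lfloor T^{1/30}\rfloor$ and $\alpha=T^{-1/3}$. Let $y_t$ be uniform on $[0,1]$. We have
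$$|\gamma|\le\alpha M,\qquad|\gamma'|\le\pi\alpha M^2,\qquad|\gamma''|\le\pi^2\alpha M^3,$$
so the conditions on $\gamma$ hold for large $T$. By (7),
$$|\gamma(P(q_t))-\gamma(y_t)|\le2\pi\alpha^2M^3\le2\pi T^{-17/30}.$$

Define $\hat\gamma_t(y)=(\bar x_t(y)-y)/2$ and $\hat\xi_i=2\int_0^1\hat\gamma_t\psi_i$. By (7),
$$\bar x_t(y_t)-P(q_t)=2\big[\hat\gamma_t(y_t)-\gamma(P(q_t))\big].$$
Proposition 2, Bessel's inequality and (9) now give
$$\mathbb E\ell_t+CT^{-17/15}\ge c\,\mathbb E\int_0^1(\hat\gamma_t-\gamma)^2\ge c\sum_{i=1}^M\frac1{\mathcal I_i(t)+\pi^2T^{2/3}}.\tag{12}$$

In (8), the first interval contributes at most $2$. Any other interval, of length $\delta$, contributes at most $C\min\{i^2\delta,1/\delta\}$. The lengths sum to at most $1$, so $\mathcal I_1(t)\le Ct$. Furthermore,
$$\sum_{i\ge1}i^{-2}\min\{i^2\delta,1/\delta\}\le\sum_{i\le1/\delta}\delta+\frac1\delta\sum_{i>1/\delta}i^{-2}\le3 .$$
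There are at most $k+1$ intervals, and therefore $\sum_ii^{-2}\mathcal I_i(t)\le Ckt$.

Let $t\ge T^{2/3}$. The term $i=1$ of the sum in (12) is at least $c/t$. By the Cauchy–Schwarz inequality, the whole sum is also at least
$$\frac{\big(\sum_{i\le M}1/i\big)^2}{\sum_{i\le M}i^{-2}\big(\mathcal I_i(t)+\pi^2T^{2/3}\big)}\ge\frac{cL^2}{kt}.$$
Summing (12) over $T^{2/3}\le t\le T$ gives $\bar R\ge c(L+L^3/k)-CT^{-2/15}$, which proves the theorem. ■

If $\eta<1/T$, then $(\eta T)^{1/4}\le L$. Theorems 4 and 5 thus give the lower bound of Theorem 1 in all cases.

## VI. CONCLUSIONS

We have determined, up to constant factors, the regret of an aggregator that follows arbitrary feasible charging requests while learning a regular distribution with bounded positive density. At any fixed positive rate resolution, the posted price of [1] remains optimal in order as the horizon grows, however long a menu is allowed. Finer rates lower the regret in proportion to $\eta^{1/4}$, down to a polylogarithmic floor set by the number of items.

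Our constants depend on the fleet size and the density bound, and we have not optimized this dependence. The menu policies also assume that the requests do not react to the EVs' past choices. Finding the sharp dependence on $N$ and treating reactive requests remain open.

## APPENDIX A: PROOF OF PROPOSITION 1

We first construct a small net for $\mathcal F_B$. Since $V$ is concave, the function $s\mapsto sV(1/s)=P(1/s)$ is concave and increasing. Its inverse is $1/S$, which is therefore convex on $[0,1)$.

For $j\ge0$ and $z\in[0,1]$, define
$$H_j(z)=\frac{2^{-j}}{S\big(1-2^{-j-1}(2-z)\big)}.$$
The density bounds show that $H_j$ is convex, takes values in $[1/B,2B]$, and is $2B^3$-Lipschitz. By Bronshtein's theorem [15], for every $\delta>0$ the functions with these properties can be partitioned into at most $\exp(C\delta^{-1/2})$ sets of uniform diameter at most $\delta$.

An error $\delta$ in $H_j$ causes an error at most $B^22^{-j}\delta$ in $S$ on the corresponding interval. Take $\delta=2^j\epsilon/B^2$ for each $j$. For large $j$ a single set suffices. Intersect the partitions and choose one member of $\mathcal F_B$ from each nonempty class. This yields a family $\mathcal N$ of survival functions that approximates every admissible $S$ within $\epsilon$ on $[0,1]$, with
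$$\ln|\mathcal N|\le C\epsilon^{-1/2}\sum_{j\ge0}2^{-j/2}\le C\epsilon^{-1/2}.$$

Let $Y_s=\mathbf 1(\theta_s\ge p_s)$. In slot $t$, let $\hat S_t$ be the average of the functions $\tilde S\in\mathcal N$ with weights proportional to
$$\exp\Big(-\tfrac12\sum_{s<t}(\tilde S(p_s)-Y_s)^2\Big).$$
The function $\hat S_t$ is continuous and $\hat S_t(1)=0$. Post a price $p_t$ with $\hat S_t(p_t)=q_t$. If there is none, post $p_t=0$, in which case $\hat S_t(0)<q_t\le S(0)$. In both cases,
$$\ell_t\le\big(\hat S_t(p_t)-S(p_t)\big)^2 .$$

The square loss on $[0,1]$ is $\frac12$-exp-concave. The standard bound for exponential weights [16, Theorem 3.2] thus gives, for every $\tilde S\in\mathcal N$,
$$\sum_t(\hat S_t(p_t)-Y_t)^2\le\sum_t(\tilde S(p_t)-Y_t)^2+2\ln|\mathcal N| .$$
Choose $\tilde S$ within $\epsilon$ of $S$. The conditional mean of $Y_t$ is $S(p_t)$, so taking expectations cancels the variance terms. The regret is at most $T\epsilon^2+C\epsilon^{-1/2}$. Setting $\epsilon=T^{-2/5}$ completes the proof. ■

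## APPENDIX B: PROOF OF LEMMA 1

We use induction on $g$. The case $g=0$ holds because prices lie in $[0,1]$. Assume the claim for stage $g$, and consider a leaf $I$ at which (3) is applied.

Attach to each slot an independent random seed for drawing its probes. Let $\mathcal G$ be the $\sigma$-field generated by the types and seeds of all slots assigned to stages before $g$. The computed entries of $\pi_g$, and hence the lists $A_{g,J}$, are $\mathcal G$-measurable. Since the assignment of slots is deterministic, the types and seeds of stage $g$ are independent of $\mathcal G$. The records entering $\hat S_I$ come from distinct slots, so they are independent given $\mathcal G$.

Let $\bar S_J$ be the average of $S$ over the list $A_{g,J}$. Then
$$\mathbb E[D_{g,J}\mid\mathcal G]=\begin{cases}\bar S_J,&J\text{ a root},\\ \bar S_J-\bar S_{J^-},&\text{otherwise}.\end{cases}$$
Every price in $A_{g,I}$ equals $\pi_g(I)$. The sum therefore telescopes, and
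$$\mathbb E[\hat S_I\mid\mathcal G]=S(\pi_g(I)).$$

A record at depth $j>a$ has the form
$$Y=\mathbf 1(\theta\ge\pi_g(q))-\mathbf 1(\theta\ge\pi_g(q'))$$
with $q,q'\in J^-$, where $q$ is deterministic and $q'$ is drawn independently of $\mathcal G$. The function $S\circ P$ is $1$-Lipschitz, $S$ is $B$-Lipschitz on $[0,1]$, and $\epsilon\le2^{1-j}$. The induction hypothesis gives
$$\mathbb EY^2=\mathbb E\big|S(\pi_g(q))-S(\pi_g(q'))\big|\le2^{1-j}+2B\kappa\epsilon\le6B\kappa2^{-j}.$$
A record at a root has conditional variance at most $1$. By conditional independence and (2),
$$\mathbb E\big(\hat S_I-S(\pi_g(I))\big)^2\le\frac1{n_a}+\sum_{j>a}\frac{6B\kappa2^{-j}}{n_j}\le19B\kappa\epsilon^2.\tag{13}$$

For $q\in[0,1]$, consider the map
$$x\mapsto\operatorname{clip}_{[0,1]}\big(x+(S(x)-q)/B\big)$$
on $[0,1]$. It has the fixed point $P(q)$, including when $q>S(0)$. It is $(1-B^{-2})$-Lipschitz, because $0\le1-f/B\le1-B^{-2}$.

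For $q\in I'$, update (3) differs from the value of this map at $\pi_g(I)$ by at most
$$\big(|\hat S_I-S(\pi_g(I))|+\epsilon\big)/B .$$
Minkowski's inequality and (13) yield
$$\Big(\mathbb E\big(\pi_{g+1}(q)-P(q)\big)^2\Big)^{1/2}\le(1-B^{-2})\kappa\epsilon+\frac{\sqrt{19B\kappa}+1}B\,\epsilon .$$
For $\kappa=100B^3$, the last term is at most $50B\epsilon=\kappa\epsilon/(2B^2)$. The right side is thus at most $\kappa\epsilon_{g+1}$, which completes the induction. ■

## APPENDIX C: PROOF OF LEMMA 2

In a slot $t$ of stage $g$, put $u=S(p_t)$. Lemma 1 gives $\mathbb E(u-q_t)^2\le C\epsilon^2$. This bounds the loss of a slot assigned to a root.

Now let the slot belong to a cell $J$ of depth $j>a$, and put $v=S(z_t)$. Let $[u,v]$ denote the interval between $u$ and $v$, in either order. Let $\nu=-V''$ be the curvature measure of $V$ on $(0,S(0))$, whose total mass is at most $B+1$.

Here $Q=(1-\eta)u+\eta v$. The quantity $V(Q)-W$ equals $\eta(1-\eta)|u-v|$ times the decrease in slope between the two chords of $V$ that join $Q$ to $u$ and $v$. It is therefore at most $\eta|u-v|\,\nu([u,v])$. Also,
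$$(Q-q_t)^2\le2(u-q_t)^2+2\eta(u-v)^2 .$$
Let $\mu$ be $\nu$ plus twice the Lebesgue measure on $[0,1]$. Its total mass is at most $B+3$, and
$$\ell_t\le2(u-q_t)^2+\eta\int|u-v|\,\mathbf 1(y\in[u,v])\,\mu(dy).\tag{14}$$

The probe is $\pi_g(q')$ for a request $q'\in J^-$ that is drawn independently of the table. Let $Z=\max\{|u-q_t|,|v-q'|\}$, so that $\mathbb EZ^2\le C\epsilon^2$ by Lemma 1. Write $\delta_J(y)$ for the distance from $y$ to $J^-$. We have $|u-v|\le2^{1-j}+2Z$, and $y\in[u,v]$ implies $Z\ge\delta_J(y)$. Hence
$$\mathbb E\big[|u-v|\,\mathbf 1(y\in[u,v])\big]\le\begin{cases}C2^{-j},&\delta_J(y)\le2^{1-j},\\ 3\,\mathbb EZ^2/\delta_J(y)\le C\epsilon^2/\delta_J(y),&\text{otherwise}.\end{cases}$$

Fix $y$ and sum this bound over the cells $J$ of depth $j$. The first case occurs for a bounded number of cells, and the second gives a harmonic sum. The total is at most $C(2^{-j}+j2^j\epsilon^2)$.

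Each cell receives at most $n_j$ slots. By (2), the second terms of (14) therefore have total expectation at most
$$C\eta\sum_{j=a+1}^dn_j\big(2^{-j}+j2^j\epsilon^2\big)\le C\eta\sum_{j=a+1}^d\lambda_j\big(4^{-j}\epsilon^{-2}+j\big)\le C\big(\eta4^{-a}\epsilon^{-2}+\eta d^3\big).$$
The first terms of (14) and the root slots contribute at most $C\epsilon^2T_g$. ■

## REFERENCES

[1] Y. Gao, Y. Chen, C.-Y. Wang, and K. J. R. Liu, "A contract-based approach for ancillary services in V2G networks: Optimality and learning," in *Proc. IEEE INFOCOM*, 2013.

[2] Y. Dai, T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345, 2026.

[3] L. Jia, L. Tong, and Q. Zhao, "An online learning approach to dynamic pricing for demand response," arXiv:1404.1325, 2014.

[4] P. Li, H. Wang, and B. Zhang, "A distributed online pricing strategy for demand response programs," arXiv:1702.05551, 2017.

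[5] M. Brégère, P. Gaillard, Y. Goude, and G. Stoltz, "Target tracking for contextual bandits: Application to demand side management," arXiv:1901.09532, 2019.

[6] D. Jalota, H. Sun, and N. Azizan, "Online learning for equilibrium pricing in markets under incomplete information," arXiv:2303.11522, 2023.

[7] C. Tekin and M. Liu, "Online learning in a contract selection problem," arXiv:1305.3334, 2013.

[8] S. Zuo, "The power of menus in dynamic pricing: Optimal regret and equivalence results," arXiv:2604.24093, 2026.

[9] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Description complexity of regular distributions," arXiv:2305.05590, 2023.

[10] Y. Liu, X. Chang, and Q. Hu, "Sharp critical rates for locally private distribution estimation," arXiv:2611.01289, 2026.

[11] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, vol. 3, pp. 397–422, 2002.

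[12] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[13] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, pp. 58–73, 1981.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, pp. 393–398, 1976.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge Univ. Press, 2006.
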